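# OptEMA without Bounded Gradients: Sharp Noise-Adaptive Rates and Tuning-Free Convergence under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

OptEMA (Yuan, 2026) is an Adam-style optimizer that sets its exponential moving average (EMA) weights and stepsizes by feedback from the observed gradients. Its convergence theory assumes bounded stochastic gradients, and removing this assumption was left open. We remove it for both variants, with no change to the algorithms and no restriction on their hyperparameters. For OptEMA-V we also allow $(L_0,L_1)$-smoothness and affine variance, and we bound the expected average gradient norm by $\mathcal O(T^{-1/2}+\sqrt\sigma\,T^{-1/4}\ln^{1/2}(e+\sigma^2T))$. To our knowledge, this is the first guarantee in that setting that is both noise-adaptive and tuning-free. For OptEMA-M, under uniform smoothness and bounded variance, we prove a dimension-free bound of the same form with $\ln^{5/4}$. Both bounds become $\mathcal O(T^{-1/2})$, with no logarithm, when $\sigma=0$. Lower bounds show that no dimension-free guarantee for these algorithms can reduce the exponents $1/2$ and $5/4$.

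## 1 Introduction

We consider the nonconvex problem
$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_\xi[f(x;\xi)],$$
with one stochastic gradient per iteration. Progress is measured by $\mathcal R_T:=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|$. Its expectation is the expected gradient norm at a uniformly chosen iterate.

**The Known Guarantee.** Yuan [1] introduced OptEMA-M and OptEMA-V. Assuming a smooth, lower-bounded objective, variance at most $\sigma^2$, and almost surely bounded stochastic gradients, that paper proves
$$\mathbb E\mathcal R_T=\mathcal O\big(T^{-1/2}\ln^{2k}(e+T)+\sqrt\sigma\,T^{-1/4}\ln^{k}(e+T)\big),\tag{1}$$
with $k=1$ for OptEMA-M and $k=1/2$ for OptEMA-V. It names the gradient bound as its main open problem. That bound already fails for a quadratic with Gaussian noise.

**Obstacles without Bounded Gradients.** One large sample can shrink the EMA weight, the stepsize and the preconditioner by arbitrary factors, and all three are correlated with that sample. The update is also normalized twice, so the guaranteed descent does not grow with the gradient. Under generalized smoothness, the curvature does grow.

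**Contributions.**

- **OptEMA-M without bounded gradients.** Theorem 1 gives a dimension-free, noise-adaptive rate under the remaining assumptions of [1].
- **OptEMA-V under generalized smoothness and affine variance.** Theorem 2 holds for every learning rate. In the same setting, AdaGrad-Norm needs a problem-dependent bound on its learning rate [5].
- **Zero-noise optimality without logarithms.** Both theorems remove the logarithm from the first term of (1). Under the assumptions of [1], they strengthen (1) with dimension-free constants.
- **Lower bounds.** Theorem 3 matches both logarithmic exponents. In particular, (1) does not extend verbatim to OptEMA-M with unbounded gradients.

**Organization.** Section 2 discusses earlier work and Section 3 states the assumptions. Section 4 recalls the algorithms, Section 5 gives the results, and Section 6 concludes. All proofs are in the appendix.

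## 2 Related Work

**Lipschitz-Free and Noise-Adaptive Methods.** AdaGrad-Norm adapts to smoothness and noise [3]. Under uniform smoothness it also tolerates unbounded gradients and affine variance [4, 5]. Jiang et al. [6] obtain $\mathcal O(T^{-1/4})$ under uniform smoothness and bounded variance, and $\mathcal O(T^{-1/2})$ without noise, by validating the outputs of several optimization paths. OptMuon [2] carries closed-loop schedules over to orthogonalized momentum. One version of that paper dispenses with bounded gradients, but it keeps uniform smoothness, bounded variance, and logarithms at $\sigma=0$.

**Generalized Smoothness.** The $(L_0,L_1)$ condition comes from [7]. Under it, the analyses of AdaGrad-Norm restrict the learning rate [5, 8], and [5] shows that a restriction is necessary. Normalized momentum [9] and a scalar form of Adam [10] converge without problem parameters, but their guarantees do not recover $T^{-1/2}$ at zero noise. Jin et al. [11] prove high-probability bounds for Adam under broader smoothness and noise models.

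**Sources of the Techniques.** Predictable surrogates for adaptive stepsizes go back to [3], and the logarithmic potential for EMA normalizers to [12]. Telescoping against a slowly varying gradient weight follows [5]. Self-normalization is combined with martingale moment bounds in [13]. From [1] we take the recursion for the gradient–update inner product and the comparison of the current EMA weight with the previous one. Injecting noise along fresh coordinates follows [14], and Proposition 1 is inspired by the divergence example of [5].

**Summary.** The table compares the closest results. BG means bounded stochastic gradients, and $\ell_T:=\ln(e+\sigma^2T)$. Some of the earlier rates hold in probability or for the best iterate.

| Method | Smoothness | Variance | Tuning-free | Rate |
|---|---|---|---|---|
| AdaGrad-Norm [5] | uniform | affine | yes | $\tilde{\mathcal O}(T^{-1/2}+\sqrt\sigma T^{-1/4})$ |
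| AdaGrad-Norm [5] | $(L_0,L_1)$ | affine | no | $\tilde{\mathcal O}(T^{-1/2}+\sqrt\sigma T^{-1/4})$ |
| Normalized momentum [9] | $(L_0,L_1)$ | bounded | yes | $\tilde{\mathcal O}(T^{-1/4})$ |
| Scalar Adam [10] | $(L_0,L_1)$ | affine | yes | $\tilde{\mathcal O}(T^{-1/4})$ |
| OptEMA [1] | uniform | bounded, BG | yes | (1) |
| OptEMA-M, Theorem 1 | uniform | bounded | yes | $\mathcal O(T^{-1/2}+\sqrt\sigma T^{-1/4}\ell_T^{5/4})$ |
| OptEMA-V, Theorem 2 | $(L_0,L_1)$ | affine | yes | $\mathcal O(T^{-1/2}+\sqrt\sigma T^{-1/4}\ell_T^{1/2})$ |

## 3 Preliminaries

The point $x_1$ is deterministic. Write $g_t:=\nabla f(x_t;\xi_t)$, $\nabla_t:=\nabla f(x_t)$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\xi_1,\dots,\xi_{t-1}]$. A sequence is *predictable* if its $t$-th term is determined by $\xi_1,\dots,\xi_{t-1}$.

**Assumption 1 (Lower Bound).** $f\ge f_*>-\infty$.

**Assumption 2 (Affine Variance).** $\mathbb E_tg_t=\nabla_t$ and $\mathbb E_t\|g_t-\nabla_t\|^2\le\sigma^2+\sigma_1^2\|\nabla_t\|^2$.

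**Assumption 3 (Generalized Smoothness).** There are $L_0>0$ and $L_1\ge0$ such that, whenever $L_1\|y-x\|\le1$,
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|.$$

**Remark.** ❶ The case $L_1=\sigma_1=0$ is the setting of [1] without its gradient bound. ❷ The case $\sigma=0<\sigma_1$ is the strong growth condition, which still permits noise.

**Notation.** Operations on vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. For a scalar random variable, $\|X\|_q:=(\mathbb E|X|^q)^{1/q}$. Unless specified, $q\ge1$ is arbitrary and fixed.

Positive constants $c,C$ may change from line to line. They depend only on $q$, the hyperparameters, and upper bounds for $L_0,L_1,\sigma,\sigma_1$ and $f(x_1)-f_*$. In Section 5.2 and its proofs they may also depend on $n$. They never depend on $T$, and they are uniform as $\sigma\to0$.

## 4 The OptEMA Algorithms

**Algorithm 1 (OptEMA [1]).** Choose $\theta>0$, $\varepsilon,\alpha,\beta\in(0,1]$ and $\tau\in[0,1]$. Set $m_0=v_0=0$ and $\rho_0=\gamma_0=1$. With $G_t:=\sum_{j\le t}\|g_j\|^2$ and $M_t:=\sum_{j\le t}\|m_j\|^2$, iterate
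$$\rho_t=\sqrt{\frac{1+\tau G_t/t}{1+G_t}},\qquad m_t=(1-\alpha_t)m_{t-1}+\alpha_tg_t,\qquad v_t=(1-\beta_t)v_{t-1}+\beta_tg_t^2,$$
$$x_{t+1}=x_t-u_t,\qquad u_t:=\theta\gamma_tP_tm_t,\qquad P_t:=\mathrm{Diag}\big(1/(\varepsilon+\sqrt{v_t})\big).$$

- **OptEMA-M** uses $\alpha_t=\rho_t$, $\beta_t=\beta$ and $\gamma_t=\min\{\rho_t,\sqrt{\rho_t/(1+M_t)}\}$.
- **OptEMA-V** uses $\alpha_t=\alpha$, $\beta_t=\rho_t$ and $\gamma_t=(1+M_t)^{-1/2}$.

Let $\mu_t:=(1+G_t)^{-1/2}$, and let $V_t$ be the sum of the entries of $v_t$. The following properties hold for arbitrary gradients.

**Lemma 1** (Proof in Appendix B). For all $t\ge1$:

**(a)** $\rho_t\le\rho_{t-1}$, $\gamma_t\le\gamma_{t-1}$, and $\max(\mu_t^2,\tau/t)\le\rho_t^2\le\mu_t^2+\tau/t$.

**(b)** $\rho_{t-1}^2\le\mu_{t-1}^2+2/t$ and $\rho_{t-1}/\mu_{t-1}\le\sqrt2\,\rho_t/\mu_t$.

**(c)** $M_t+\sum_{j\le t}V_j\le CG_t$.

## 5 Convergence Guarantees

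**Notation.** Sums without limits run over $1\le t\le T$. Put
$$a_t:=\|\nabla_t\|,\quad \hat a_t:=\min(a_t,1),\quad b_t:=1+a_t,\quad \bar b:=\max_{t\le T}b_t,\quad A:=\sum a_t^2,$$
$$F_t:=f(x_t)-f_*,\quad \bar F:=\max_{t\le T+1}F_t,\quad \mathcal L:=\ln(e+G_T),\quad Z:=e+\sigma^2T+\mathbb EG_T,\quad\Lambda:=\ln Z.$$
Since $\|u_t\|\le\theta/\varepsilon$, each $a_t$ and $F_t$ is a bounded random variable. Thus $Z<\infty$, and
$$\mathbb EA\le\mathbb EG_T\le\sigma^2T+(1+\sigma_1^2)\mathbb EA.\tag{2}$$

**Lemma 2** (Proof in Appendix B). For both variants:

**(a)** $\|\nabla_{t+1}-\nabla_t\|\le Cb_t\|u_t\|$, $b_t\le C(1+F_t)$, and
$$F_{t+1}\le F_t-\langle\nabla_t,u_t\rangle+Cb_t\|u_t\|^2.$$
If $L_1=0$, the last term can be replaced by $C\|u_t\|^2$, and $b_t^2\le C(1+F_t)$.

**(b)** $\hat a_t^2\le C\,\mathbb E_t\min(\|g_t\|^2,1)$.

**(c)** $\|\mathcal L\|_q+\|\sum\rho_{t-1}^2\hat a_t^2\|_q+\sum\sigma^2/t\le C\Lambda$.

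### 5.1 Analysis for OptEMA-M

In this subsection $L_1=\sigma_1=0$. The tracking error need not have moments beyond the second. A truncated version has all moments, and it suffices for descent. Define
$$N_t:=(1+\rho_{t-1})\|m_{t-1}-\nabla_t\|^2,\qquad D_t:=\gamma_t\langle\nabla_t,P_t\nabla_t\rangle,\qquad W:=\sum D_t.$$

**Lemma 3 (Tracking Error)** (Proof in Appendix C.1). Let $S:=\sum\rho_tN_{t+1}$ and $U:=\sum\rho_tN_{t+1}/(\Lambda+N_{t+1})$. Then $\mathbb ES\le C\Lambda$ and $\|U\|_q\le C$.

**Lemma 4 (Moments of the Descent)** (Proof in Appendix C.2). $\|W\|_q+\|\bar b^2\|_q\le C\Lambda$.

It remains to show that the stepsize does not become too small.

**Lemma 5 (Stepsize Bound)** (Proof in Appendix C.3). $Z\le C(1+\sigma^2T)$ and $\mathbb E\gamma_T^{-1}\le C\sqrt Z\,(\sqrt\Lambda+\|\bar bW\|_2)$.

**Theorem 1** (Proof in Appendix C.4). Let Assumptions 1–3 hold with $L_1=\sigma_1=0$. For all hyperparameters and all $T\ge1$, OptEMA-M satisfies
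$$\mathbb E\mathcal R_T\le C\Big(T^{-1/2}+\sqrt\sigma\,T^{-1/4}\ln^{5/4}(e+\sigma^2T)\Big),$$
with $C$ independent of $n$. If $a_t\le B$ almost surely for all $t\le T$, the exponent $5/4$ can be replaced by $1$, with $C$ also depending on $B$.

### 5.2 Analysis for OptEMA-V

Now $L_1$ and $\sigma_1$ are arbitrary. Convexity gives $M_t\le G_t$, and $\alpha\|g_t\|\le\|m_t\|+\|m_{t-1}\|$ gives $G_t\le4M_t/\alpha^2$. Hence
$$\mu_t\le\gamma_t\le C\mu_t\le C\rho_t.\tag{3}$$
Let $\kappa:=e^{-\alpha/2}$, $Y_t:=\|P_tg_t\|^2$ and $\bar Y_t:=\sum_{j\le t}\kappa^{t-j}Y_j$. The first lemma shows that the two normalizations force the steps to vanish for every $\theta$.

**Lemma 6 (Slow Variation)** (Proof in Appendix D.1). Almost surely:

**(a)** $P_t\preceq Ce^{\alpha(t-j)/4}P_j$ for $0\le j\le t$.

**(b)** $\|P_tm_t\|^2\le C\bar Y_t$, $\rho_t\bar Y_t\le n/(1-\kappa)$, and $\|u_t\|^2\le C\gamma_t$.

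**(c)** $b_t\le b_j\exp(C(t-j)^{3/4})$ for $1\le j\le t$.

The growth in (c) is subexponential. The number of large gradients met before $\rho_t$ becomes small has exponential tails. Together these facts control the initial phase.

**Lemma 7 (Initial Phase)** (Proof in Appendix D.2). Fix $\eta\in(0,1)$ and call $t\le T$ *early* if $\rho_{t-1}>\eta$. Let $N$ count the early times with $a_t>1$, and let $B_\eta:=(1+N)\max_{t\text{ early}}b_t$. Then $\|B_\eta\|_q\le C_\eta$.

For the descent inequality, define the predictable quantities
$$\tilde P_t:=\mathrm{Diag}\big(1/(\varepsilon+\sqrt{v_{t-1}}+\sqrt{\rho_{t-1}}\,b_t)\big),\qquad D_t:=\gamma_{t-1}\langle\nabla_t,\tilde P_t\nabla_t\rangle.$$
Put $W:=\sum D_t$, $X:=1+\bar F+W$, $\Theta_t:=\langle\nabla_t,u_t\rangle/\theta$ and $\delta_t:=1-\gamma_t/\gamma_{t-1}$. Given a threshold $B\ge4$, the error terms are
$$\lambda_t:=\gamma_t^2(\|g_t\|^2+\|m_t\|^2+V_{t-1})+\gamma_{t-1}^2\|m_{t-1}\|^2,\qquad \nu_t:=\min(t^{-1/2},\|m_{t-1}\|^2/t),$$
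$$E_t':=\mathbf 1\{a_t>B\}\,b_t\big(\sqrt{\gamma_{t-1}}\,\delta_t+\gamma_t\sqrt{\rho_t}\,(1+\bar Y_t)\big),$$
$$E_t:=\lambda_t+\sigma^2/t+\rho_{t-1}^2\hat a_t^2+\sqrt{\lambda_t\nu_t}+E_t'.$$
Set $u_0=0$ and $E_0=\Theta_0=0$.

**Lemma 8 (One-Step Descent Inequality)** (Proof in Appendix D.3). With $C$ also depending on $B$, we have $b_t\|u_t\|^2\le CE_t$ and
$$\mathbb E_t\Theta_t\ge(1-\alpha)\Theta_{t-1}+\tfrac\alpha2D_t-C(E_{t-1}+\mathbb E_tE_t).$$
If $a_j\le B$ for all $j\le t$, then $C$ is independent of $n$.

The main step is to absorb the errors made at large gradients.

**Lemma 9 (Large-Gradient Errors)** (Proof in Appendix D.4). For every $\eta\in(0,1)$, almost surely,
$$\sum E_t'\le C\eta^{1/6}X+C_\eta\Big(B_\eta+\mathcal L+\sum\rho_{t-1}^2\hat a_t^2\Big).$$

**Lemma 10 (Energy and Objective Growth)** (Proof in Appendix D.5). $Z\le C(1+\sigma^2T)$ and $\mathbb EX\le C\Lambda$.

**Theorem 2** (Proof in Appendix D.6). Let Assumptions 1–3 hold. For all hyperparameters and all $T\ge1$, OptEMA-V satisfies
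$$\mathbb E\mathcal R_T\le C\Big(T^{-1/2}+\sqrt\sigma\,T^{-1/4}\ln^{1/2}(e+\sigma^2T)\Big).$$
If $a_t\le B$ almost surely for all $t\le T$, then $C$ can be chosen to depend on $B$ instead of $n$.

**Remark.** ❶ The assumptions of [1] imply the condition $a_t\le B$ in both theorems, so both strengthen (1). ❷ When $\sigma=0$, Lemmas 5 and 10 give $\mathbb E\sum_{t\ge1}a_t^2\le C$. For OptEMA-V this covers all strong-growth noise. ❸ We have not optimized the constants, and the one in Theorem 2 can be exponentially large in the problem parameters.

### 5.3 Lower Bounds

**Theorem 3** (Proof in Appendix E.1). There are absolute constants $L_0,\sigma>0$ with the following property. Fix a variant and any hyperparameters. For every large enough $T$ there is a problem on $\mathbb R^{T+1}$ that satisfies Assumptions 1–3 with $L_1=\sigma_1=0$ and $F_1\le1$, and on which, almost surely,
$$\mathcal R_T\ge cT^{-1/4}\ln^{5/4}T\quad\text{(OptEMA-M)},\qquad \mathcal R_T\ge cT^{-1/4}\ln^{1/2}T\quad\text{(OptEMA-V)}.$$
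In the OptEMA-V instance, $a_t\le1$ and $\|g_t\|\le2$ for all $t\le T$.

**Proposition 1** (Proof in Appendix E.2). Fix the hyperparameters of OptEMA-V. There is an $L_1$ such that, for every $n\ge2$, the constant in Theorem 2 must be at least $c\sqrt{n/\ln n}$. This holds with $L_0=F_1=1$ and exact gradients.

**Remark.** ❶ Theorem 3 matches Theorem 1 and the dimension-free part of Theorem 2. ❷ Its instances depend on $T$, and it concerns these two algorithms only.

## 6 Conclusion

Neither OptEMA variant needs bounded stochastic gradients, and both attain $\mathcal O(T^{-1/2})$ at zero noise. OptEMA-V remains noise-adaptive for every learning rate when curvature and variance grow with the gradient. For OptEMA-M, the dimension-free worst-case stochastic rate is exactly $T^{-1/4}\ln^{5/4}T$.

Two questions remain. We do not know whether the constant in Theorem 2 can be made dimension-free when $L_1=0$, or how far Theorem 1 extends to positive $L_1$ and $\sigma_1$.

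# Appendix

Appendix A lists general tools and Appendix B proves the shared lemmas. Appendices C, D and E prove the results of Sections 5.1, 5.2 and 5.3.

## A Supporting Lemmas

We use three classical martingale inequalities.

**(A1) Burkholder–Davis–Gundy [15].** For martingale differences $d_t$,
$$\Big\|\max_{k\le T}\Big|\sum_{t\le k}d_t\Big|\Big\|_q\le C\Big\|\Big(\sum d_t^2\Big)^{1/2}\Big\|_q.$$

**(A2) Garsia–Neveu [16].** Let $z_t\ge0$ be predictable, let $Y\ge0$, and suppose $\mathbb E_t\sum_{j=t}^Tz_j\le\mathbb E_tY$ for all $t\le T$. Then $\|\sum z_t\|_q\le q\|Y\|_q$. In particular, $\|\sum\mathbb E_tz_t\|_q\le q\|\sum z_t\|_q$ for arbitrary $z_t\ge0$.

**(A3) Concave inequality [15].** For $z_t\ge0$ and $0<r\le1$, $\mathbb E(\sum z_t)^r\le2\,\mathbb E(\sum\mathbb E_tz_t)^r$.

We also use three elementary facts.

**(A4)** Let $z_t\ge0$ and $y_t:=1+\sum_{j\le t}z_j$. Comparison with integrals gives
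$$\sum z_t/y_t\le\ln y_T,\qquad\sum z_t/\sqrt{y_t}\le2(\sqrt{y_T}-1),\qquad\sum z_t/y_t^{3/2}\le2.$$

**(A5)** For $Y\ge0$, $\|\ln(e+Y)\|_q\le C\ln(e+\mathbb EY)$. Indeed, by Markov's inequality, $\ln(e+Y)$ exceeds $\ln(e+\mathbb EY)+s$ with probability at most $e^{-s}$.

**(A6)** Let $h_t>0$ satisfy $W\ge\gamma_T\sum a_t^2/h_t$ and $\sum\mathbb Eh_t^2\le CT$. Cauchy–Schwarz gives $\mathcal R_T\le T^{-1/2}(W/\gamma_T)^{1/2}(\frac1T\sum h_t^2)^{1/4}$. By Hölder's inequality,
$$\mathbb E\mathcal R_T\le CT^{-1/2}\min\big\{\|W\|_2\|\gamma_T^{-1}\|_1,\ \|W\|_1\|\gamma_T^{-1}\|_2\big\}^{1/2}.$$

## B Proofs of the Shared Lemmas

### B.1 Proof of Lemma 1

**Parts (a) and (b).** These follow from the identities
$$1-\rho_t^2=(1-\mu_t^2)(1-\tau/t),\qquad \rho_t^2/\mu_t^2=1+\tau G_t/t,$$
together with $1/(t-1)\le2/t$ for $t\ge2$ and $\rho_0=\mu_0=1$.

**Part (c).** Both $\|m_t\|^2$ and $V_t$ are at most an EMA of $\|g_t\|^2$. An EMA with a constant weight sums to at most $G_k$ over $t\le k$.

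For the weights $\rho_t$, put $\Pi_{j,t}:=\prod_{i=j+1}^t(1-\rho_i)$ and $K_j:=\sum_{t=j}^k\Pi_{j,t}$. The sum then equals $\sum_{j\le k}\rho_jK_j\|g_j\|^2$. We always have $K_j\le1/\mu_k$. If $\rho_i\ge c/\sqrt i$ for all $i\le k$, we also have
$$K_j\le\sum_{t\ge j}\exp\big(-2c(\sqrt{t+1}-\sqrt{j+1})\big)\le C\sqrt j.\tag{4}$$
This applies when $\tau>0$. Since $\rho_j\le\sqrt{\tau/j}+\mu_j$, in every case $\rho_jK_j\le C+\mu_j/\mu_k$. Finally, (A4) gives $\sum_{j\le k}\mu_j\|g_j\|^2\le2(\sqrt{1+G_k}-1)\le2\mu_kG_k$. ∎

### B.2 Proof of Lemma 2

**Part (a).** Let $R:=\theta/\varepsilon$ and $\|y-x\|\le R$. Divide the segment into $k\ge L_1R$ equal pieces. Across each piece, $L_0+L_1\|\nabla f\|$ grows by a factor of at most $1+L_1R/k$. Hence
$$\|\nabla f(y)-\nabla f(x)\|\le e^{L_1R}(L_0+L_1\|\nabla f(x)\|)\|y-x\|.$$
This gives the gradient bound and, after integration, the descent inequality.

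By Assumption 3, the step $-\nabla_t/(L_0+L_1a_t)$ from $x_t$ decreases $f$ by at least $a_t^2/(2(L_0+L_1a_t))$. So $a_t^2\le2(L_0+L_1a_t)F_t$, which gives both bounds on $b_t$.

**Part (b).** Write $\|g_t\|=\min(\|g_t\|,1)\max(\|g_t\|,1)$. Cauchy–Schwarz gives
$$a_t^2\le(\mathbb E_t\|g_t\|)^2\le Cb_t^2\,\mathbb E_t\min(\|g_t\|^2,1),$$
and $\hat a_t\le2a_t/b_t$.

**Part (c).** The bound on $\mathcal L$ is (A5). Since $\mu_{t-1}^2\min(\|g_t\|^2,1)\le2\mu_t^2\|g_t\|^2$, part (b), (A2) and (A4) give $\|\sum\mu_{t-1}^2\hat a_t^2\|_q\le C\Lambda$.

If $0\le z_t\le C$, then $1+\sum_{j\le t}z_j\le Ct$, so (A4) gives $\sum z_t/t\le C\ln(1+\sum z_t)$. Apply this to $z_t=\sigma^2$ and to $z_t=\hat a_t^2$. The claim follows from (A5), (2) and Lemma 1(b). ∎

## C Proofs for Section 5.1

Write $\zeta_t:=g_t-\nabla_t$, $s_t:=m_t-\nabla_t$ and $d_t:=m_{t-1}-\nabla_t$. Then
$$s_t=(1-\rho_t)d_t+\rho_t\zeta_t,\qquad\|d_{t+1}-s_t\|\le L_0\|u_t\|.$$
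The definition of $\gamma_t$, (A4) and Lemma 1(c) give
$$\|u_t\|^2\le C\rho_t,\qquad\sum\|u_t\|^2/\rho_t\le C\mathcal L.\tag{5}$$

### C.1 Proof of Lemma 3

**Bounding the noise energy.** If $a_t>1$, then $\mathbb E_t[\rho_t^2\|\zeta_t\|^2]\le\sigma^2\rho_{t-1}^2\hat a_t^2$. Otherwise, Lemma 1(a) gives
$$\mathbb E_t[\rho_t^2\|\zeta_t\|^2]\le\sigma^2/t+2\mathbb E_t[\mu_t^2\|g_t\|^2]+2\rho_{t-1}^2\hat a_t^2.$$
By Lemma 2(c), (A2) and (A4),
$$\Big\|\sum\mathbb E_t[\rho_t^2\|\zeta_t\|^2]\Big\|_q\le C\Lambda.\tag{6}$$

**The recursion.** Let $\pi(r):=r(1+r)(1-r^2)$. Young's inequality gives
$$\begin{aligned}N_{t+1}&\le(1+\rho_t)^2\|s_t\|^2+C\|u_t\|^2/\rho_t\\&\le\|d_t\|^2+2\pi(\rho_t)\langle d_t,\zeta_t\rangle+4\rho_t^2\|\zeta_t\|^2+C\|u_t\|^2/\rho_t.\end{aligned}$$
Under $\mathbb E_t$ we may replace $\pi(\rho_t)$ by $\pi(\rho_t)-\pi(\rho_{t-1})$. The polynomial $\pi$ is Lipschitz on $[0,1]$, and $(\rho_{t-1}-\rho_t)^2\le\rho_{t-1}(\rho_{t-1}-\rho_t)$. So the cross term contributes at most
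$$C\|d_t\|\sqrt{\rho_{t-1}\mathbb E_t[\rho_{t-1}-\rho_t]}\le\tfrac12\rho_{t-1}\|d_t\|^2+C\,\mathbb E_t[\rho_{t-1}-\rho_t].$$
Therefore
$$\mathbb E_tN_{t+1}\le(1-\rho_{t-1}/4)N_t+I_t,\qquad I_t:=C\,\mathbb E_t\big[\rho_{t-1}-\rho_t+\rho_t^2\|\zeta_t\|^2+\|u_t\|^2/\rho_t\big].\tag{7}$$
By (5), (6) and (A2), $\|\sum I_t\|_q\le C\Lambda$. Since $N_1\le C$, summing (7) gives $\mathbb ES\le C\Lambda$.

**Bounding the term $U$.** Let $\varphi_t:=\ln(1+N_t/\Lambda)$. By (7), $N_t+\mathbb E_t\sum_{j=t}^TI_j$ is a nonnegative supermartingale with mean at most $C\Lambda$. The maximal inequality gives $\mathbb P(\max_{t\le T}N_t>x\Lambda)\le C/x$. Hence $\|\max_{t\le T}\varphi_t\|_q\le C$.

Concavity of the logarithm and (7) give
$$z_t:=\frac{\rho_{t-1}N_t}{\Lambda+N_t}\le4(\varphi_t-\mathbb E_t\varphi_{t+1}+I_t/\Lambda).$$
Apply (A2) with $Y=4\max_{t\le T}\varphi_t+4\sum I_t/\Lambda$, and note that $U\le1+\sum z_t$. ∎

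### C.2 Proof of Lemma 4

Let $\hat s_t:=\min(a_t,\|s_t\|)$ and $\hat S:=\sum\rho_t\hat s_t^2$. We have $\hat s_t^2\le2\min(\bar b^2,N_{t+1})+C\|u_t\|^2$. Also, $\min(x,y)\le(\Lambda+x)y/(\Lambda+y)$ for $x,y\ge0$. Thus
$$\hat S\le C(\Lambda+\bar F)U+C\mathcal L.$$

**Bounding the term $\bar F$.** Since $\langle m_t,u_t\rangle\ge0$, we have $-\langle\nabla_t,u_t\rangle\le\hat s_t\|u_t\|$. Lemma 2(a), Cauchy–Schwarz and (5) give $\bar F\le C\mathcal L+C(\mathcal L\hat S)^{1/2}$. Inserting the bound on $\hat S$ and using Young's inequality,
$$\Lambda+\bar F\le C(\Lambda+\mathcal L)(1+U).$$

**Bounding the term $W$.** We claim that
$$\tfrac\theta2D_t\le\langle\nabla_t,u_t\rangle+\hat s_t\|u_t\|+C\rho_t\hat s_t^2.$$
If $\|s_t\|\le a_t$, this follows from $2\langle\nabla_t,P_tm_t\rangle\ge\langle\nabla_t,P_t\nabla_t\rangle-\langle s_t,P_ts_t\rangle$ and $\gamma_t\le\rho_t$. Otherwise $D_t\le\rho_t\hat s_t^2/\varepsilon$, and the first two terms on the right have a nonnegative sum.

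Summing and using Lemma 2(a) gives
$$W\le C(\mathcal L+\hat S)\le C(\Lambda+\mathcal L)(1+U)^2.$$
Lemmas 2 and 3 and Hölder's inequality finish the proof. ∎

### C.3 Proof of Lemma 5

**Bounding the term $A$.** Let $\tilde V_t:=\sum_{j\le t}\beta(1-\beta)^{t-j}\|\zeta_j\|^2$ and $K:=1+16\sigma^2$. Minkowski's inequality gives $V_t^{1/2}\le\bar b+\tilde V_t^{1/2}$.

If $\tilde V_t\le K$, then $a_t^2\le C\bar bD_t/\gamma_T$. Otherwise $a_t^2\le a_t^2\tilde V_t/K$. By (5), $a_t^2\le2a_j^2+C(t-j)^2\rho_j$ for $j\le t$. Insert this in the sum defining $a_t^2\tilde V_t$ and sum over $t$:
$$A\le C\bar bW/\gamma_T+\frac2K\sum a_t^2\|\zeta_t\|^2+C\sum\rho_t\|\zeta_t\|^2.\tag{8}$$
By Cauchy–Schwarz and (6), the last sum has mean at most $C\sqrt{\Lambda Z}$.

**Bounding the term $Z$.** With $\Gamma:=1+G_T$, Lemma 1 gives
$$\gamma_T^{-1}\le\Gamma^{1/2}+\Gamma^{1/4}\sqrt{1+M_T}\le C\Gamma^{3/4}.\tag{9}$$
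The middle term of (8) has mean at most $\mathbb EA/8$, and Lemma 4 gives $\|\bar bW\|_4\le C\Lambda^{3/2}$. Hence $\mathbb EA\le C\Lambda^{3/2}Z^{3/4}$. By (2),
$$Z\le e+2\sigma^2T+CZ^{3/4}\ln^{3/2}Z,$$
so $Z\le C(1+\sigma^2T)$.

**Bounding the term $\mathbb E\gamma_T^{-1}$.** Raise (8) to the power $2/3$ and take expectations. By (A3), the middle term contributes at most $2(1/8)^{2/3}\mathbb EA^{2/3}=\frac12\mathbb EA^{2/3}$. Hölder's inequality then gives
$$\|A\|_{2/3}\le C\|\bar bW\|_2\,\mathbb E\gamma_T^{-1}+C\sqrt{\Lambda Z}.$$
From $\|m_t\|\le a_t+\|d_{t+1}\|+L_0\|u_t\|$ we obtain $M_T\le3A+C(1+S)\sqrt\Gamma$. So (9) and Lemma 3 give
$$\mathbb E\gamma_T^{-1}\le C\sqrt{\Lambda Z}+CZ^{1/4}\|A\|_{2/3}^{1/2}.$$
Combine the last two displays and apply Young's inequality. ∎

### C.4 Proof of Theorem 1

By Lemmas 1(c) and 5, (A6) applies with $h_t=1+\sqrt{V_t}$. Lemmas 4 and 5 give
$$\mathbb E\mathcal R_T\le CT^{-1/2}Z^{1/4}\Lambda^{1/2}(\sqrt\Lambda+\|\bar bW\|_2)^{1/2}.$$
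In general $\|\bar bW\|_2\le C\Lambda^{3/2}$. If $a_t\le B$, then $\|\bar bW\|_2\le C\Lambda$.

Finally, distinguish the cases $\sigma^2T\le1$ and $\sigma^2T>1$. Since $Z\le C(1+\sigma^2T)$, for each fixed $k>0$,
$$Z^{1/4}\Lambda^k\le C\big(1+(\sigma^2T)^{1/4}\ln^k(e+\sigma^2T)\big).\tag{10}$$
∎

## D Proofs for Section 5.2

Lemma 1(c), (3) and (A4) give the first estimate below. The second follows from $1-\gamma_t^2/\gamma_{t-1}^2=\gamma_t^2\|m_t\|^2$.
$$\sum\lambda_t\le C\mathcal L,\qquad0\le\delta_t\le\min(1,\lambda_t).\tag{11}$$

### D.1 Proof of Lemma 6

**Part (a).** Choose $K\ge4$ with $(1-\sqrt{2/K})^{-1/2}\le e^{\alpha/4}$. If $G_j\le K$, then $P_j\succeq I/(1+\sqrt K)$ and $P_t\preceq I/\varepsilon$, which proves the claim.

Otherwise $j\ge1$, and every $i>j$ satisfies $\rho_i^2\le1/K+1/i$. This is at most $3/4$, and at most $2/K$ once $i\ge K$. Now multiply the inequalities $P_i\preceq(1-\rho_i)^{-1/2}P_{i-1}$.

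**Part (b).** Jensen's inequality and (a) give
$$\|P_tm_t\|^2\le\sum_{j\le t}\alpha(1-\alpha)^{t-j}\|P_tg_j\|^2\le C\bar Y_t.$$
Since $v_j\ge\rho_jg_j^2$, we have $\rho_tY_j\le\rho_jY_j\le n$ for $j\le t$. This bounds $\rho_t\bar Y_t$. By (3), $\|u_t\|^2\le C\gamma_t^2/\rho_t\le C\gamma_t$.

**Part (c).** By (b) and (A4), $\sum_{k\ge1}\|u_k\|^4\le C\sum_{k\ge1}\gamma_k^3\|m_k\|^2\le C$. Hölder's inequality gives $\sum_{k=j}^{t-1}\|u_k\|\le C(t-j)^{3/4}$. The claim follows from $b_{k+1}\le b_k(1+C\|u_k\|)$. ∎

### D.2 Proof of Lemma 7

Let $K:=3/\eta^2$. By Lemma 1(b), an early time satisfies $t\le K$ or $G_{t-1}\le K$. Put $\iota_t:=\mathbf 1\{a_t>1,\ G_{t-1}\le K\}$ and $w_t:=\min(\|g_t\|^2,1)$. Then
$$N\le K+\sum\iota_t,\qquad\sum\iota_tw_t\le K+1.$$
The indicator $\iota_t$ is predictable. By Lemma 2(b),
$$\mathbb E_te^{-\iota_tw_t}\le1-\tfrac12\iota_t\mathbb E_tw_t\le e^{-c\iota_t}.$$
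So $\mathbb E\exp(c\sum\iota_t-\sum\iota_tw_t)\le1$, and $\mathbb Ee^{cN}\le C_\eta$.

The early times form an initial segment. For each early $t$ there is therefore a positive index $j\in[t-N,t]$ with $a_j\le1$ or $j=1$. Lemma 6(c) gives $B_\eta\le C(1+N)\exp(CN^{3/4})$. The $q$-th power of this bound is at most $Ce^{cN}$. ∎

### D.3 Proof of Lemma 8

Call $t$ *small* if $a_t\le B$ and *large* otherwise. Only the estimates at large times will depend on $n$.

At small times $b_t\|u_t\|^2\le C\lambda_t$. At large times $b_t\|u_t\|^2\le Cb_t\gamma_t^2\bar Y_t\le CE_t'$. This proves the first claim.

**Decomposing the term $\Theta_t$.** Entrywise, $|\sqrt{v_t}-\sqrt{v_{t-1}}|\le\sqrt{\rho_t}|g_t|+\rho_t\sqrt{v_{t-1}}$. Identifying diagonal matrices with vectors, we obtain
$$|P_t-P_{t-1}|\le P_t\big(\sqrt{\rho_t}P_{t-1}|g_t|+\rho_t\big),\qquad|P_t-\tilde P_t|\le P_t\big(\sqrt{\rho_{t-1}}\tilde P_t(|g_t|+b_t)+\rho_t\big).$$
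Expand $m_t=(1-\alpha)m_{t-1}+\alpha g_t$ and use the identity
$$\gamma_tP_t=\gamma_{t-1}P-\delta_t\gamma_{t-1}P+\gamma_t(P_t-P).$$
Take $P=P_{t-1}$ for the term in $m_{t-1}$ and $P=\tilde P_t$ for the term in $g_t$. This gives
$$\Theta_t\ge\frac{1-\alpha}{\theta}\langle\nabla_t,u_{t-1}\rangle+\alpha\gamma_{t-1}\langle\nabla_t,\tilde P_tg_t\rangle-\sum_{k=1}^5J_k,$$
where
$$\begin{aligned}
J_1&:=\delta_t\gamma_{t-1}\|\tilde P_t\nabla_t\|\|g_t\|,\\
J_2&:=\gamma_t\sqrt{\rho_{t-1}}\,(\|g_t\|+b_t)\|\tilde P_t\nabla_t\|\sqrt{Y_t},\\
J_3&:=\delta_ta_t\|u_{t-1}\|/\theta,\\
J_4&:=\gamma_t\rho_ta_t(\sqrt{Y_t}+\|P_tm_{t-1}\|),\\
J_5&:=\gamma_t\sqrt{\rho_t}\sum_{i=1}^n|\nabla_{t,i}|\,|(P_{t-1}m_{t-1})_i|\,|(P_tg_t)_i|.
\end{aligned}$$
By Lemma 2(a) and the first claim, the first term is at least $(1-\alpha)\Theta_{t-1}-CE_{t-1}$. The second has conditional mean $\alpha D_t$. It remains to show that $\sum_k\mathbb E_tJ_k\le\frac\alpha2D_t+C\,\mathbb E_tE_t$.

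**Bounding the terms $J_1$ and $J_2$.** Let $r_t:=b_t^2\|\tilde P_t\|$. At small times $r_t\le C$, and always $r_t\le b_t/\sqrt{\rho_{t-1}}$. Moreover, $b_t^2\|\tilde P_t\nabla_t\|^2\le r_tD_t/\gamma_{t-1}$ and $\mathbb E_t\|g_t\|^2\le Cb_t^2$. Conditional Cauchy–Schwarz and Young's inequality give
$$\mathbb E_tJ_1\le\tfrac\alpha8D_t+Cr_t\gamma_{t-1}\mathbb E_t\delta_t,\qquad\mathbb E_tJ_2\le\tfrac\alpha8D_t+Cr_t\frac{\rho_{t-1}}{\gamma_{t-1}}\mathbb E_t[\gamma_t^2Y_t].$$
The first remainder is at most $C\,\mathbb E_t\lambda_t$ at small times. By (3), it is at most $Cb_t\sqrt{\gamma_{t-1}}\,\mathbb E_t\delta_t$ at large times.

Lemma 1(b) and (3) give $\rho_{t-1}/\gamma_{t-1}\le C\rho_t/\gamma_t$, and hence $\sqrt{\rho_{t-1}}/\gamma_{t-1}\le C\sqrt{\rho_t}/\gamma_t$. At large times the second remainder is therefore at most $Cb_t\mathbb E_t[\gamma_t\sqrt{\rho_t}Y_t]$. At small times it is at most
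$$C\,\mathbb E_t[\gamma_t\rho_t\|g_t\|^2]\le C\,\mathbb E_t[(\gamma_t^2+\tau/t)\|g_t\|^2]\le C(\mathbb E_t\lambda_t+\sigma^2/t+\rho_{t-1}^2\hat a_t^2).$$

**Bounding the terms $J_3$ and $J_4$.** At small times, $J_3\le C\lambda_t$ and $J_4\le C(\lambda_t+\rho_{t-1}^2\hat a_t^2)$. Lemma 6 gives
$$\|u_{t-1}\|\le C\sqrt{\gamma_{t-1}},\qquad\|P_tm_{t-1}\|^2\le C\|P_{t-1}m_{t-1}\|^2\le C\bar Y_t.$$
So $J_3+J_4\le CE_t'$ at large times.

**Bounding the term $J_5$.** At large times, $J_5\le Ca_t\gamma_t\sqrt{\rho_t}\bar Y_t\le CE_t'$. At small times, $P_{t-1}\preceq C\tilde P_t$ and $\mathbb E_t\|g_t\|\le C$. With Lemma 1(b),
$$\mathbb E_tJ_5\le C\gamma_{t-1}\|m_{t-1}\|\big(\sqrt{\gamma_{t-1}}+t^{-1/4}\big)\min\big(1,\sqrt{D_t/\gamma_{t-1}}\big).$$
The part containing $\sqrt{\gamma_{t-1}}$ is at most $\frac\alpha{16}D_t+C\lambda_t$. The other part is bounded both by $C\gamma_{t-1}\|m_{t-1}\|t^{-1/4}$ and by $\frac\alpha{16}D_t+C\gamma_{t-1}\|m_{t-1}\|^2t^{-1/2}$. It is thus at most $\frac\alpha{16}D_t+C\sqrt{\lambda_t\nu_t}$. Adding the five bounds completes the proof. ∎

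### D.4 Proof of Lemma 9

**Bounding the stepsize changes.** Let $B^*:=\max_{t\le T}b_t\gamma_{t-1}^{1/6}$. By (3) and Lemma 2(a),
$$B^*\le B_\eta+C\eta^{1/6}X.$$
Since $\gamma_{t-1}^{1/4}\delta_t\le4(\gamma_{t-1}^{1/4}-\gamma_t^{1/4})$,
$$\sum b_t\gamma_{t-1}^{5/12}\delta_t\le4B^*.\tag{12}$$
Define $z_t:=(\sqrt{a_t}-1)_+^2$ and
$$Q:=\sum\gamma_t\sqrt{\rho_t}\,z_t\bar Y_t,\qquad Q':=\sum\mathbf 1\{a_t>1\}\big(\gamma_t\sqrt{\rho_t}+\gamma_t^{4/3}\big)a_t.$$
When $a_t>4$ we have $z_t\ge a_t/4$. Hence $\sum E_t'\le C(B^*+Q+Q')$.

**A logarithmic potential.** Let $y_{t,i}:=\varepsilon^2+v_{t,i}$. Lemma 6(a) gives $y_{t-1,i}\le Cy_{t,i}$, so
$$\frac{\rho_tg_{t,i}^2}{y_{t,i}}\le1-(1-\rho_t)\frac{y_{t-1,i}}{y_{t,i}}\le\ln\frac{y_{t,i}}{y_{t-1,i}}+C\rho_t.$$
Also, $\rho_t\bar Y_t\le\rho_tY_t+\kappa\rho_{t-1}\bar Y_{t-1}$. Define
$$\Psi_t:=\sum_{i=1}^n\ln(y_{t,i}/\varepsilon^2)+\frac n{1-\kappa}-\kappa\rho_t\bar Y_t.$$
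The preceding inequalities, Lemma 6(b) and $v_{t,i}\le G_t$ give
$$(1-\kappa)\rho_t\bar Y_t\le\Psi_t-\Psi_{t-1}+C\rho_t,\qquad0\le\Psi_t\le C\gamma_t^{-1/12}.$$

**Bounding the term $Q$.** Multiply the first inequality by $w_t:=\gamma_tz_t/\sqrt{\rho_t}$ and sum by parts:
$$(1-\kappa)Q\le w_T\Psi_T+\sum_{t<T}\Psi_t(w_t-w_{t+1})+CQ'.$$
Here $w_T\Psi_T\le Cb_T\gamma_T^{5/12}\le CB^*$.

The function $z(a)=(\sqrt a-1)_+^2$ is convex, with derivative $\sqrt{z(a)/a}$ for $a>1$ and zero otherwise. Lemma 2(a) therefore gives $z_t-z_{t+1}\le C\sqrt{z_ta_t}\,\|u_t\|$. Since $\rho_t$ is nonincreasing,
$$w_t-w_{t+1}\le\frac{\gamma_t}{\sqrt{\rho_t}}(z_t-z_{t+1}+\delta_{t+1}z_{t+1})\le C\sqrt{\gamma_t}\Big(\gamma_t\sqrt{z_ta_t\bar Y_t}+\delta_{t+1}b_{t+1}\Big).$$
Consequently,
$$\Psi_t(w_t-w_{t+1})\le C\big(\gamma_t^{3/2}z_t\bar Y_t\big)^{1/2}\big(\gamma_t^{4/3}a_t\big)^{1/2}+Cb_{t+1}\gamma_t^{5/12}\delta_{t+1}.$$
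The first term vanishes unless $a_t>1$. Cauchy–Schwarz, (3) and (12) give $Q\le C(B^*+\sqrt{QQ'}+Q')$. Thus $Q\le C(B^*+Q')$.

**Bounding the term $Q'$.** With $h_t:=2+\sqrt{V_{t-1}}+a_t$, we have
$$D_t\ge\gamma_ta_t^2/h_t.\tag{13}$$
Let $a_t>1$. If $V_{t-1}\le a_t^2$, then $\gamma_ta_t\le4D_t$. The summand of $Q'$ is at most $C\eta^{1/3}D_t$ unless $t$ is early. The early summands total at most $2B_\eta$.

If $V_{t-1}>a_t^2$, then $h_t\le4\sqrt{V_{t-1}}$, so $(\gamma_ta_t)^2\le4D_t\sqrt{\lambda_t}$. The summand is at most
$$\sqrt{\rho_t}\,\gamma_ta_t+(\gamma_ta_t)^{4/3}\le C\big(D_t^{1/2}\rho_t^{1/2}\lambda_t^{1/4}+D_t^{2/3}\lambda_t^{1/3}\big)\le\eta D_t+C_\eta(\lambda_t+\rho_{t-1}^2\hat a_t^2).$$
Sum over $t$ and use (11). ∎

### D.5 Proof of Lemma 10

**Bounding the moments of $X$.** Let $\mathcal E:=\sum(E_t+\mathbb E_tE_t)$ and $\mathcal M_k:=\sum_{t\le k}(\Theta_t-\mathbb E_t\Theta_t)$. Summing Lemma 8 gives, for $k\le T$,
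$$\alpha\sum_{t\le k}\Theta_t\ge\mathcal M_k-(1-\alpha)\Theta_k+\frac\alpha2\sum_{t\le k}D_t-C\mathcal E.$$
Lemma 2(a) gives $F_{k+1}\le F_1-\theta\sum_{t\le k}\Theta_t+C\mathcal E$. Hence
$$X\le C\Big(1+\mathcal E+\max_{k\le T}|\Theta_k|+\max_{k\le T}|\mathcal M_k|\Big).$$
We have $\Theta_t^2\le Cb_tE_t$, where $b_t$ is predictable and $b_t\le CX$. So both $\max_k\Theta_k^2$ and $\sum(\Theta_t-\mathbb E_t\Theta_t)^2$ are at most $CX\mathcal E$. The variable $X$ is bounded for fixed $T$. Therefore (A1), Young's inequality and (A2) give
$$\|X\|_q\le C\Big(1+\Big\|\sum E_t\Big\|_q\Big).$$
Take $B=4$, and choose $\eta$ small enough to absorb the multiple of $X$ in Lemma 9. Put $\Xi:=\sum\nu_t$. Lemmas 2(c) and 7 and (11) yield
$$\|X\|_q\le C\big(\Lambda+\|\sqrt{\mathcal L\,\Xi}\|_q\big).\tag{14}$$

**Bounding the term $Z$.** Splitting $\Xi$ at $t_0=(1+G_T)^{2/3}$ gives
$$\Xi\le2\sqrt{t_0}+G_T/t_0\le3(1+G_T)^{1/3}.$$
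Thus $\sqrt{\mathcal L\,\Xi}\le C(1+G_T)^{1/5}$. By (14) and Jensen's inequality, $\|X\|_4\le CZ^{1/5}$.

Fix $K\ge1$. If $V_{t-1}\le K^2\bar b^2$, then (13) gives $a_t^2\le(K+2)\bar bD_t/\gamma_T$. Otherwise $a_t^2\le V_{t-1}/K^2$. By Lemma 1(c),
$$A\le CKX^2\sqrt{1+G_T}+CG_T/K^2.$$
Take $K$ to be a large enough constant and insert this in (2). Cauchy–Schwarz gives $Z\le C(1+\sigma^2T)+CZ^{9/10}$, and so $Z\le C(1+\sigma^2T)$.

**Bounding the term $\mathbb EX$.** The last bound holds at every horizon $t\le T$, so $\mathbb EM_t\le C(1+\sigma^2t)$. Summation by parts and Lemma 2(c) give
$$\mathbb E\,\Xi\le\sum\frac{\mathbb E\|m_t\|^2}t=\frac{\mathbb EM_T}T+\sum_{t<T}\frac{\mathbb EM_t}{t(t+1)}\le C\Lambda.$$
Now use (14) with $q=1$ and Cauchy–Schwarz. ∎

### D.6 Proof of Theorem 2

By Lemmas 1(c) and 10 and (2), the $h_t$ in (13) satisfy $\sum\mathbb Eh_t^2\le C(T+Z)\le CT$. Also $\|W\|_1\le C\Lambda$ and $\|\gamma_T^{-1}\|_2\le\sqrt Z$. So (A6) gives
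$$\mathbb E\mathcal R_T\le CT^{-1/2}Z^{1/4}\Lambda^{1/2},$$
and (10) proves the bound.

If $a_t\le B$ for all $t\le T$, use the threshold $\max(B,4)$. Then every $E_t'$ vanishes. Lemmas 6, 7 and 9 are not needed, and no constant depends on $n$. ∎

## E Proofs for Section 5.3

Fix a smooth even function $\phi:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, vanishes near $0$, and equals $1$ on $[1,\infty)$.

### E.1 Proof of Theorem 3

The noise first raises the objective by order $\ln T$. The algorithm must then descend a long, gentle slope. Throughout, $T$ is large enough.

**The objective.** Write $x=(z,y)\in\mathbb R^T\times\mathbb R$ and start at $x_1=0$. For a constant $r>0$, put
$$r_j:=r/\sqrt j,\qquad H:=\sum_{j\le T/8}r_j^2\asymp\ln T,\qquad\Phi(z):=\sum_{j\le T/8}r_j^2\phi(z_j/r_j).$$
A *profile* is a 1-Lipschitz function $p:\mathbb R\to[0,\sqrt H]$ with $\int p\le H$. Given a profile, define
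$$f(z,y):=\Phi(z)\chi(y),\qquad\chi(y):=1-\frac1H\int_0^yp\ \in[0,2].$$
Then $f\ge0=f(x_1)$. We have $\Phi\le H$, $\|\nabla\Phi\|\le\sqrt H\max|\phi'|$ and $\|\nabla^2\Phi\|\le\max|\phi''|$. Moreover, $|\chi'|\le H^{-1/2}$ and $\chi'$ is $H^{-1}$-Lipschitz. So $\nabla f$ is Lipschitz with an absolute constant.

For $0<s\le1$, the *flat profile of height $s$* equals $s$ on $[0,H/(2s)]$ and falls to zero with unit slope on both sides.

**The oracle.** We arrange that $g_t=\nabla_t+\xi_te_t$ for $t\le T$. Here the $\xi_t$ are independent uniform signs and $e_t$ is the $t$-th coordinate vector. At $x_t$, the coordinates $z_j$ with $j\ge t$ vanish, while $z_{t-1}\ne0$ if $t\ge2$. Hence each of the finitely many reachable points $\bar x$ determines its time $t(\bar x)$. Set
$$f(x;\xi):=f(x)+\xi\sum_{\bar x}\langle e_{t(\bar x)},x-\bar x\rangle\big(1-\phi(\|x-\bar x\|/\varrho)\big),$$
with $\varrho$ so small that the summands have disjoint supports. This oracle is unbiased and produces the desired $g_t$. Its noise is everywhere at most $\sigma:=1+\max|\phi'|$.

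By symmetry, changing the sign of $\xi_j$ only reflects the $j$-th coordinate of the run. We may therefore take every $\xi_t=-1$. The coordinate $y_t$ is nondecreasing, since $\partial_yf\le0$.

**OptEMA-V.** Take $r=\theta\alpha/4$ and the flat profile of height $s=c_1\sqrt H\,T^{-1/4}$. We show by induction that $z_{t,j}\ge r_j$ for all $j<t$.

If this holds up to time $t$, then $\nabla_zf$ has vanished along the run, and $1\le\|g_i\|^2\le2$ for $i\le t$. Thus $1/(2\sqrt t)\le\gamma_t\le C/\sqrt t$. Coordinate $t$ moves by at least $\theta\gamma_t\alpha/2\ge r_t$, and earlier coordinates do not decrease. This completes the induction.

It follows that $y_t\le Cs\sqrt T\le H/(2s)$ for a small constant $c_1$. So $a_t\le s$ for all $t\le T$, with equality for $t>T/8$. This proves the claim for OptEMA-V.

**OptEMA-M: the ascent.** Start with the flat profile of height $p_0:=T^{-1/4}$, and put $k_j:=\lfloor\sqrt j/3\rfloor$. For small $r$, we prove by induction on $t\le T$ that, for all $j\le t$:

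1. $1\le\|g_t\|^2\le3$.
2. $0\le-m_{t,j}\le\rho_j\Pi_{j,t}$, and $-m_{t,j}\ge\rho_j/4$ if $t\le j+k_j$.
3. $z_{t+1,j}\ge r_j$ if $t\ge j+k_j$.

The constants in this induction do not depend on $r$. Suppose the claims hold before time $t$. Then $\partial_jf(x_t)\in[0,Cr_j]$, and it vanishes unless $j<t\le j+k_j$, which forces $j\ge t/2$. Hence $\|\nabla_zf(x_t)\|^2\le Cr^2\le1$. This proves claim 1, and so $1/(2\sqrt i)\le\rho_i\le\sqrt{2/i}$ for $i\le t$.

Unrolling the EMA shows that $m_{t,j}+\rho_j\Pi_{j,t}\in[0,Cr_j]$. If $t\le j+k_j$, then $\Pi_{j,t}\ge1-k_j\sqrt{2/j}\ge1/2$, while $Cr_j\le\rho_j/4$ for small $r$. If $t>j+k_j$, then $m_{t,j}=(1-\rho_t)m_{t-1,j}$. This proves claim 2.

Claim 2 and (4) give $M_t\le C\sum_{j\le t}\rho_j^2\sqrt j+tp_0^2\le C\sqrt t$. Thus $\gamma_t\ge c/\sqrt t$. If $t=j+k_j$, each of the steps $j,\dots,t$ has moved $z_j$ by at least $c/j$. Their total is at least $c/\sqrt j\ge r_j$. Since $z_j$ never decreases, claim 3 follows.

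For $t>T/4$ we now have $\Phi(z_t)=H$ and $\nabla_t=(0,-p(y_t))$. Also $y_t\le Cp_0\sqrt T=C/p_0$, so the run stays on the flat part.

**OptEMA-M: changing the profile.** Let
$$T_1:=\lfloor T/2\rfloor,\qquad y^*:=y_{T_1},\qquad\ell:=\sqrt H/4,\qquad p_1:=c_1H^{5/4}T^{-1/4}.$$
Keep $p$ on $(-\infty,y^*]$. To the right of $y^*$, using ramps of unit slope, let $p$:

- rise to $\ell$ and stay there on an interval $I$ of length $2\ell$;
- fall to $p_1$ and stay there on an interval $I'$ of length $H/(4p_1)$;
- fall to zero.

This is a profile, since $\int p\le C+3\ell^2+H/4\le H$. The first $T_1$ iterations are unchanged. Afterwards the coordinates $j\le T/8$ still have zero gradient and nonpositive momentum. So $\nabla_t=(0,-p(y_t))$ continues to hold.

Let $\omega_t\in[0,\ell]$ be minus the $y$-coordinate of $m_t$. For $T_1\le t\le T$ we have $t\le G_t\le C\ell^2T$. Therefore
$$\frac c{\ell\sqrt T}\le\rho_t\le\frac C{\sqrt T},\qquad y_{t+1}-y_t\le C\gamma_t\omega_t\le1.\tag{15}$$

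**Leaving the initial slope.** The slope is $p_0$ during $(T/4,T_1]$, where $\rho_t\ge1/(2\sqrt T)$. Hence $\omega_{T_1}\ge p_0/2$. As long as $y_t\le y^*+p_1$, we retain $\omega_t\ge p_0/2$ and $G_t\le3t$, and the $y$-entry of $v_t$ is at most $1$.

By (9), $\gamma_t\ge cT^{-3/4}$ at these times, so each step increases $y$ by at least $c/T$. Since $p_1\to0$, we have $y_t>y^*+p_1$ for all $t\ge3T/4$.

**Crossing the steep slope.** Suppose the run passes $I$ by time $T$. While $y_t\in I$, the $y$-entry of $v_t$ is at least $\beta\ell^2$, so
$$y_{t+1}-y_t\le C\gamma_t\omega_t/\ell\le C/\sqrt T.$$
Crossing the first half of $I$ therefore takes at least $c\ell\sqrt T$ steps. By (15), $\omega_t\ge c\ell$ throughout the second half.

Let $\mathcal T$ be the set of times spent in the second half, and let $t'$ be its last element. By (A4),
$$\frac\ell2\le\sum_{t\in\mathcal T}(y_{t+1}-y_t)\le\frac C{\ell^2}\sum_{t\in\mathcal T}\gamma_t\|m_t\|^2\le\frac{C\sqrt{1+M_{t'}}}{\ell^2T^{1/4}}.$$
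Hence $\gamma_t\le C\ell^{-3}T^{-1/2}$ for $t'\le t\le T$.

**Staying on the last slope.** While the run is in $I'$, $k$ steps after entering it, (15) gives $\omega_t\le p_1+\ell\exp(-ck/(\ell\sqrt T))$. Its distance from the left end of $I'$ is thus at most
$$1+C\ell^{-3}T^{-1/2}\big(Tp_1+\ell^2\sqrt T\big)\le C+Cc_1^2H/p_1<H/(4p_1)$$
for a small constant $c_1$. So the run does not pass $I'$ by time $T$.

Whether or not the run passes $I$, we conclude that $a_t=p(y_t)\ge p_1$ for $3T/4\le t\le T$. Thus $\mathcal R_T\ge p_1/4$. ∎

### E.2 Proof of Proposition 1

**The trajectory.** Let $w:=(1,\dots,1)/\sqrt n$ and $y_1=0$. Feed the algorithm the gradient $g_t=-e^{y_t}w$ at the point $x_t=y_tw$. The entries of $v_t$ are equal, so the iterates stay on this line and $y_t$ increases.

Put $d:=\min(1,\theta^2\alpha^2/12)$. Suppose $e^{y_t}\le\sqrt n$ and all earlier steps have length at least $d$. Then $P_t\succeq I/2$, $\|m_t\|\ge\alpha e^{y_t}$ and $1+G_t\le3e^{2y_t}/d$. So
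$$y_{t+1}-y_t\ge\tfrac{\theta\alpha}2\sqrt{d/3}\ge d.$$
The first $T$ with $e^{y_T}>\sqrt n$ therefore satisfies $T\le2+\ln n/(2d)$, and $x_1,\dots,x_T$ are $d$-separated.

**The objective.** Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $w$. On this plane, let $\Omega$ rotate each circle of radius $s\le d/3$ about each $x_t$, $t\le T$, through the angle $\pi(1-\phi(3s/d))$. Let $\Omega$ fix all other points.

Then $\Omega$ is a smooth diffeomorphism with $\Omega(x_t)=x_t$ and $D\Omega(x_t)=-I$. The first two derivatives of $\Omega$ and of its inverse are bounded in terms of $d$ alone.

Define $\psi(x):=\langle w,\Omega(\Pi x)\rangle$ and $f:=e^\psi>0$. Then $f(x_1)=1$ and $\nabla f(x_t)=g_t$. Since $c\le\|\nabla\psi\|\le C$ and $\|\nabla^2\psi\|\le C$, we have $\|\nabla^2f\|\le C_0\|\nabla f\|$, with $C_0$ independent of $n$. Grönwall's inequality gives Assumption 3 with $L_0=1$ and $L_1=2C_0$. Finally,
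$$\sqrt T\,\mathcal R_T\ge a_T/\sqrt T\ge\sqrt{n/T}\ge c\sqrt{n/\ln n}.$$
∎
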